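\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\mm}{\mathbf{m}}

\begin{document}
\title{Maximally Recoverable Codes of Dimension Close to the Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximally recoverable codes of length $n$ with $g$ repair sets, locality $r$, one local parity per repair set, and dimension $k=r+s$ are studied. When $r+1$ is prime and $s<r$, an explicit Tamo--Barg code is shown to be maximally recoverable over the field of size $(r+1)^{s\lceil \log_2 g\rceil+1}$. For two repair sets and $r$ large compared with $s$, no additive Tamo--Barg code achieves this over a smaller field. For arbitrary $r$, a non-explicit construction gives field size $n^{O(s\min\{g,s\})}$. Hence, when $s$ is bounded, the linear lower bound on the field size obtained from uniform minors can be improved at most polynomially.
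\end{abstract}

\section{Introduction}

In a distributed storage system, the cost of repairing a failed node depends on how many other nodes have to be contacted. \emph{Locally recoverable codes} (LRCs) \cite{gopalan12,papailiopoulos14} keep this number small. We consider linear LRCs of length $n$ and dimension $k$ over $\F_q$ whose coordinates are split into $g$ \emph{repair sets} of size $r+\delta-1$, each able to correct $\delta-1$ erasures. The parameter $r$ is the \emph{locality}. Tamo and Barg \cite{tamo14} constructed such codes with optimal distance over fields of size linear in $n$.

An LRC is \emph{maximally recoverable} (an MR-LRC, or a partial MDS code) if it corrects every erasure pattern that its repair sets allow to be corrected \cite{chen07,blaum13}. Its number of global parities is $h=gr-k$. We take $\delta=2$ unless stated otherwise, and we write $s=k-r\geq 1$.

Known MR-LRCs need much larger fields than distance-optimal LRCs, see the survey \cite{survey}. Field size $(g+1)^r$, with $g+1$ rounded up to a prime power, was obtained in \cite{martinez19}, and $O(\max\{g,r\})^{\min\{h,r\}}$ in \cite{cai22,gopi22}. For few repair sets, $O(n)^{h+g-1-\lceil h/g\rceil}$ was obtained in \cite{hu16,dhar23}. If $s\leq r/2$, then $h\geq r/2$ and all these sizes are exponential in $r$. To our knowledge, the only published construction that avoids this is that of Barg, Chen, and Tamo \cite{barg22}, which requires $s=1$. It uses Behrend-type sets and has polynomial field size, equal to $n^{1+o(1)}$ for fixed $r$.

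On the side of lower bounds, the inequality $q\geq k+1$ was proved in \cite{gopalan14}, and superlinear bounds for constant $h$ and growing $r$ in \cite{gopi20}. The low-rate regime was addressed by Grezet, Westerb\"ack, Freij-Hollanti, and Hollanti \cite{grezet19} through the uniform minors of the associated matroid. For $r\geq 3$, the largest minor they obtain has $n-\min\{g,s+1\}$ elements, and their bound is
\begin{equation}\label{eq:lower}
q\geq n-k+1-\max\{0,\,g-\lceil h/2\rceil\}.
\end{equation}
They leave open the gap between this linear bound and the exponential constructions.

In this letter, we show that for small $s$ most of this gap is due to the constructions.
\begin{itemize}
\item If $r+1$ is prime and $s<r$, an explicit Tamo--Barg code is maximally recoverable with $q=(r+1)^{s\lceil\log_2 g\rceil+1}$. More generally, for any $\delta\geq2$, any $s<r$, and any prime $p\geq r+\delta-1$, we obtain $q=p^{(p-r)s\lceil\log_2 g\rceil+1}$ (Theorem~\ref{thm:TB}).
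\item For every $r$, there is an MR-LRC with $q\leq n^{O(s\min\{g,s\})}$ (Theorem~\ref{thm:all}). This construction is not explicit and the implied constant is large. The exponent is bounded whenever $s$ is, and it is linear in $s$ whenever $g$ is bounded.
\end{itemize}
We also prove that the first exponent is optimal among additive Tamo--Barg codes when $g=2$ and $r$ is large compared with $s$, and optimal among them up to a factor of two when $s=1$.

Several ingredients have precedents. Choosing the cosets of a Tamo--Barg code so as to make it maximally recoverable was considered for $r=2$ in \cite{balaji15}. Additive cosets, together with a count that is nonzero modulo $p$, appear in \cite{hu16}. For $s=1$ and $\delta=2$, our choice of cosets reduces to Harborth's use of the binary cube in zero-sum theory \cite{harborth73}. The second construction follows \cite{barg22} in taking a subcode of codimension one of a Reed--Solomon code and in balancing most of a repair set by a few special points.

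\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. For a finite subset $S$ of a field, let $e_j(S)$ be its $j$th elementary symmetric function, and put
\[
P_S(X)=\prod_{x\in S}(X-x),\qquad E_S(z)=\prod_{x\in S}(1-xz).
\]
By Newton's identities, $e_1(S),\ldots,e_d(S)$ and the first $d$ power sums of $S$ determine each other when the characteristic exceeds $d$.

\begin{definition}
Let $g\geq2$ and $r<k\leq gr$, and let $n$ coordinates be partitioned into sets $R_1,\ldots,R_g$ of size $r+\delta-1$. A set $S$ of $k$ coordinates is \emph{admissible} if $|S\cap R_i|\leq r$ for all $i$. A linear $[n,k]$ code is an \emph{$(n,k,r,\delta)$ MR-LRC} if its restriction to each $R_i$ has dimension at most $r$ and every admissible set is an information set. We omit $\delta$ when $\delta=2$.
\end{definition}

Any $r$ coordinates of $R_i$ extend to an admissible set, so the restriction to $R_i$ is then an MDS code of dimension $r$. We will use the following general construction when $s$ is comparable to $r$.

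\begin{lemma}[\cite{martinez19}]\label{lem:LRS}
For every prime power $q_0>\max\{g,r\}$, there is an $(n,k,r)$ MR-LRC over the field of size $q_0^r$.
\end{lemma}

A \emph{tableau} is a filling of a rectangle with $j$ rows and $a$ columns by elements of $[N]$, weakly increasing along rows and strictly increasing down columns. The Schur polynomial $\Sigma_{j,a}(x_1,\ldots,x_N)$ is the sum, over all tableaux, of the product of the variables indexed by the entries. It is symmetric, and $\Sigma_{j,1}=e_j$.

\begin{lemma}[\cite{stanley}, Theorem 7.15.1 and Corollary 7.21.4]\label{lem:schur}
If $N=r+j$, the matrix $(x_c^l)$ with $c\in[N]$ and $l\in\{0,\ldots,r-1\}\cup\{r+a,\ldots,r+a+j-1\}$ has determinant $\pm\Sigma_{j,a}(x_1,\ldots,x_N)\prod_{c<c'}(x_c-x_{c'})$. For any $N\geq j$, the number of tableaux is
\[
\prod_{u=1}^{j}\prod_{v=1}^{a}\frac{N+v-u}{u+v-1}.
\]
\end{lemma}

Throughout the letter, we set
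\[
d=5s,\qquad D=14s.
\]
Let $K$ be a field with $Q$ elements and characteristic greater than $d$, and let $\chi$ be a nontrivial additive character of $K$. Let $\mathcal P$ be the space of polynomials over $K$ of degree at most $d$ without constant term, and put $G(\phi)=\sum_{x\in K}\chi(\phi(x))$. Weil's bound \cite[Theorem 5.38]{lidl} gives
\begin{equation}\label{eq:weil}
|G(\phi)|\leq d\sqrt Q\qquad\text{for all nonzero }\phi\in\mathcal P.
\end{equation}
The next lemma is a standard consequence.

\begin{lemma}\label{lem:sums}
Let $Q\geq d^{15}$, $\alpha\in K^d$, and $Z\subseteq K$. The set
\[
\Omega(\alpha)=\Big\{\rho\in K^D:\sum_{c=1}^D\rho_c^l=\alpha_l\text{ for all }l\in[d]\Big\}
\]
has at least $Q^{D-d}/2$ elements. The fraction of them with a repeated coordinate or a coordinate in $Z$ is at most $(2D^2+3D|Z|)/Q$.
\end{lemma}

\begin{proof}
By orthogonality of characters and \eqref{eq:weil}, the number of $J$-tuples with $d$ prescribed power sums differs from $Q^{J-d}$ by at most $d^JQ^{J/2}$. For $J\in\{D-2,D\}$, the relative error is at most $d^{14s}Q^{1-2s}\leq d^{-s}<1/2$. This proves the first claim. It also shows that two given coordinates of a uniformly random element of $\Omega(\alpha)$ take two given values with probability at most $3/Q^2$. The second claim follows by a union bound.
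\end{proof}

\section{Tamo--Barg codes and an upper bound on $q$}

In this section, $p$ is a prime, $1\leq s<r<p$, and $a=p-r$. For a field $\F_q$ of characteristic $p$, let
\[
V=\{f_0+(X^p-X)f_1 : f_0,f_1\in\F_q[X],\ \deg f_0<r,\ \deg f_1<s\}.
\]
The \emph{additive Tamo--Barg code} \cite{tamo14} consists of the evaluations of $V$ on $g$ distinct cosets of $\F_p$ in $\F_q$, which are its repair sets. Since $X^p-X$ is constant on each coset, the restriction to a repair set has dimension at most $r$.

Since $s<r$, the space $V$ has the basis $1,\ldots,X^{r-1},X^p,\ldots,X^{p+s-1}$ and is invariant under every substitution $X\mapsto X+y$. Lemma~\ref{lem:schur} therefore gives, for any $k$-set $S$ of evaluation points and any $y\in\F_q$,
\begin{equation}\label{eq:crit}
S\text{ is an information set}\iff \Sigma_{s,a}(S-y)\neq0.
\end{equation}
The polynomial $\Sigma_{s,a}$ has degree $as$, however large $r$ is. We place the cosets at the leaves of a binary tree and choose $y$ so that the leading term can be read off.

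\begin{proposition}\label{prop:tree}
Let $S\subseteq\F_p[t]$ consist of $k$ polynomials of the form $b+\sum_{j=1}^{\Delta}\epsilon_jt^j$ with $b\in\F_p$ and $\epsilon\in\{0,1\}^\Delta$, at most $r$ of which share the same $\epsilon$. Then there is $y\in\F_p[t]$ such that $\Sigma_{s,a}(S-y)$ is a nonzero polynomial of degree at most $as\Delta$.
\end{proposition}

\begin{proof}
We choose digits $\epsilon^*_\Delta,\ldots,\epsilon^*_1$ in this order. Among the elements of $S$ whose digits above position $j$ agree with those already chosen, let $\epsilon_j^*$ be a most frequent value of the $j$th digit, and let $N_j$ be the number of these elements with the other value. Then $N_j\leq k/2<r$. The elements not counted by any $N_j$ have $\epsilon=\epsilon^*$, so there are at most $r$ of them. Hence $\sum_jN_j\geq s$.

Let $y=\sum_j\epsilon_j^*t^j$. For each $j\in[\Delta]$, the set $S-y$ contains exactly $N_j$ polynomials of degree $j$, and all of them have the same leading coefficient $1-2\epsilon_j^*=\pm1$. Its other elements are constants. In particular, $\Sigma_{s,a}(S-y)$ has degree at most $as\Delta$.

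Let $j_0$ be the largest index with $\sum_{j\geq j_0}N_j\geq s$. Put $N=N_{j_0}$ and $s'=s-\sum_{j>j_0}N_j$, so that $1\leq s'\leq N$. Number the elements of $S-y$ by decreasing degree. A column of a tableau contributes a product of $s$ distinct elements, whose degree is at most
\[
\theta=\sum_{j>j_0}jN_j+j_0s'.
\]
Equality holds exactly when the column consists of all $s-s'$ elements of degree greater than $j_0$, followed by $s'$ of the $N$ elements of degree $j_0$.

Thus, in a tableau that contributes to $t^{a\theta}$, the first $s-s'$ rows are forced and the last $s'$ rows form an arbitrary tableau on $N$ letters. All these tableaux contribute the same sign. By Lemma~\ref{lem:schur}, the coefficient of $t^{a\theta}$ is the reduction modulo $p$ of the integer
\[
\pm\prod_{u=1}^{s'}\prod_{v=1}^{a}\frac{N+v-u}{u+v-1}.
\]
Every numerator lies between $N-s'+1\geq1$ and $N+a-1<r+a=p$. The coefficient is therefore nonzero.
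\end{proof}

\begin{theorem}\label{thm:TB}
Let $g\geq2$, $\delta\geq2$, $1\leq s<r$, and let $p\geq r+\delta-1$ be a prime. Put
\[
\Delta=\lceil\log_2g\rceil,\qquad q=p^{(p-r)s\Delta+1},
\]
and let $\gamma$ satisfy $\F_q=\F_p(\gamma)$. Choose $g$ of the cosets
\[
\epsilon_1\gamma+\cdots+\epsilon_\Delta\gamma^\Delta+\F_p,\qquad \epsilon\in\{0,1\}^\Delta,
\]
and $r+\delta-1$ points in each. The evaluations of $V$ at these points form an $(n,r+s,r,\delta)$ MR-LRC over $\F_q$. In particular, if $\delta=2$ and $r+1$ is prime, we may take $q=(r+1)^{s\lceil\log_2g\rceil+1}$.
\end{theorem}

\begin{proof}
No nonzero polynomial over $\F_p$ of degree at most $as\Delta$ vanishes at $\gamma$. In particular, the cosets are distinct. An admissible set is obtained by substituting $t=\gamma$ in a set $S$ as in Proposition~\ref{prop:tree}. The polynomial $\Sigma_{s,a}(S-y)$ does not vanish at $\gamma$, so the set is an information set by \eqref{eq:crit}.
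\end{proof}

The next proposition shows that both $s$ and $\log g$ have to appear in the exponent for this family of codes.

\begin{proposition}\label{prop:sharp}
Let $r=p-1$, and suppose that an additive Tamo--Barg code over $\F_{p^M}$ with $g\geq2$ repair sets is an $(n,r+s,r)$ MR-LRC.
\begin{enumerate}
\item If $p\geq(5s)^{15}$, then $M\geq s+1$.
\item If $s=1$, then $M\geq\frac12\log_2g+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\Sigma_{s,a}=e_s$. For the first claim, suppose that $M\leq s$. After a translation, two of the repair sets are $\F_p$ and $\gamma+\F_p$. Fix $S_2\subseteq\F_p$ of size $k-D$, and note that $s\leq k-D\leq r$. For $l\leq s$, the polynomial $e_l(S_2+Y)\in\F_p[Y]$ has degree exactly $l$, since its coefficient of $Y^l$ is $\binom{k-D}{l}\neq0$. As $\gamma$ has degree at most $s$, the elements $e_l(S_2+\gamma)$ with $0\leq l<s$ span $\F_p(\gamma)$ over $\F_p$. Hence there are $c_1,\ldots,c_s\in\F_p$ with
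\[
e_s(S_2+\gamma)+\sum_{j=1}^sc_je_{s-j}(S_2+\gamma)=0.
\]
By Lemma~\ref{lem:sums} and Newton's identities, some $S_1\subseteq\F_p$ of size $D\leq r$ has $e_j(S_1)=c_j$ for all $j\in[s]$. The set $S_1\cup(S_2+\gamma)$ is admissible and $e_s$ vanishes on it, a contradiction.

For the second claim, let $y_i+\F_p$ be the repair sets. Suppose that $\sum_im_iy_i\in\F_p$ for integers $0\leq m_i<p$ with sum $p$. Take $m_i$ points from the $i$th coset. Translating one nonempty part by a suitable element of $\F_p$ gives an admissible set with sum zero, which is impossible. So the images of the $y_i$ in $\F_{p^M}/\F_p\cong\F_p^{M-1}$ have the following property: $p$ of them, with repetitions allowed, sum to zero only if they are all equal. Zakharov \cite{zakharov} proved that a subset of $\F_p^{w}$ with this property has at most $\binom{2w-1}{w}+1\leq4^w$ elements. Thus $g\leq4^{M-1}$.
\end{proof}

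\section{Arbitrary locality}

Theorem~\ref{thm:TB} loses a factor $p-r$ in the exponent when $r+1$ is not prime, and its field size is not polynomial when $r$ and $g$ both grow. We now give a construction with $\delta=2$ that has neither drawback. Until Theorem~\ref{thm:all}, we assume that $r\geq28s$ and put $m=r+1-D$. We will use the inequalities $m>D$, $n>56s$, and $gk\leq2n$.

For a $k$-set $S$, let $\ee(S)$ be the vector of the $4s+1$ coefficients of $z^s,\ldots,z^d$ in $E_S(z)$.

\begin{proposition}\label{prop:reduce}
Let $R_1,\ldots,R_g\subseteq\F_q$ be disjoint sets of size $r+1$ with $E_{R_i}\equiv1\pmod{z^{d+1}}$. Suppose that $\lambda=(\lambda_s,\ldots,\lambda_d)\in\F_q^{4s+1}$ satisfies $\lambda\cdot\ee(S)\neq0$ for every admissible $S$. Then there is an $(n,k,r)$ MR-LRC over $\F_q$.
\end{proposition}

\begin{proof}
Let $U$ be the $k$-dimensional space of polynomials $\sum_{j=0}^kf_jX^j$ with $\sum_{l=s}^d\lambda_lf_{k-l}=0$, and evaluate it on $\bigcup_iR_i$. A polynomial of degree at most $k$ that vanishes on an admissible set $S$ is a scalar multiple of $P_S$, and $P_S\notin U$ by assumption. So $S$ is an information set.

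If $\deg u<s$, then $uP_{R_i}-uX^{r+1}$ has degree less than $k-d$. The coefficients of $X^{k-d},\ldots,X^{k-s}$ in $uP_{R_i}$ are thus zero, and $uP_{R_i}\in U$. Hence an $s$-dimensional subspace of $U$ vanishes on $R_i$, and the restriction to $R_i$ has dimension at most $r$.
\end{proof}

We first build the repair sets in a polynomial ring $K[t]$. The field $K$, of characteristic $p$ and size $Q$, is chosen by Bertrand's postulate as follows:
\begin{enumerate}
\item[(A)] if $g\leq s$, then $n^{15}<p\leq2n^{15}$ and $Q=p^{8gs}$;
\item[(B)] if $g>s$, then $n^{32s}<p\leq2n^{32s}$ and $Q=p$.
\end{enumerate}
In both cases $Q>n^{32s}$. Let $\rho_0=1$ and $\mm=(m_0,\ldots,m_D)=(m,1,\ldots,1)$. Given $\rho_1,\ldots,\rho_D\in K$ and an integer vector $\nu=(\nu_0,\ldots,\nu_D)$, put
\[
\Lambda(\nu)=\sum_{c=0}^D\nu_c\frac{\rho_cz}{1-\rho_cz}=\sum_{l\geq1}\Big(\sum_{c=0}^D\nu_c\rho_c^l\Big)z^l.
\]

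\begin{proposition}\label{prop:rigid}
There are distinct $\rho_1,\ldots,\rho_D\in K\setminus\{0,1\}$ with the following properties.
\begin{enumerate}
\item $\Lambda(\mm)\equiv0\pmod{z^{d+1}}$.
\item Let $\nu\in\{0,\ldots,2n\}^{D+1}$, and let $u,v\in K[z]$ have degree less than $s$, with $u(0)=1$. If $\Lambda(\nu)\equiv v/u\pmod{z^{d+1}}$, then $\Lambda(\nu-\kappa\mm)=v/u$ for some $\kappa\in\{\nu_1,\ldots,\nu_D\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\rho$ uniformly in $\Omega=\Omega(-m,\ldots,-m)$, so that the first property holds. By Lemma~\ref{lem:sums}, the coordinates fail to be distinct and outside $\{0,1\}$ with probability at most $n^2/Q$.

Call $\nu$ \emph{spread} if every integer differs from at least $4s-2$ of $\nu_1,\ldots,\nu_D$. Fix a spread $\nu$ and a pair $(u,v)$. The congruence prescribes $\sum_{c\geq1}\nu_c\rho_c^l$ for all $l\in[d]$, so the number of $\rho\in\Omega$ that satisfy it is at most
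\[
Q^{-2d}\sum_{\phi,\psi\in\mathcal P}\prod_{c=1}^D|G(\phi+\nu_c\psi)|.
\]
The pair $(0,0)$ contributes $Q^{D-2d}=Q^{4s}$. By \eqref{eq:weil}, the pairs for which no $\phi+\nu_c\psi$ is zero contribute at most $d^DQ^{7s}$. There are at most $DQ^d$ other pairs. Each has $\psi\neq0$, and so, since $p>2n$, at least $4s-2$ of its polynomials $\phi+\nu_c\psi$ are nonzero. These pairs contribute at most $Dd^DQ^{D-d-2s+1}=Dd^DQ^{7s+1}$. As $|\Omega|\geq Q^{9s}/2$, the congruence holds with probability at most $2(D+2)d^DQ^{1-2s}$.

The congruence forces $v(0)=0$, which leaves $Q^{2s-2}$ pairs $(u,v)$. The total probability of all the events above is at most
\[
\frac{n^2+2(D+2)d^D(2n+1)^{D+1}}{Q}\leq\frac{n^2+n^{2D+3}}{Q}<1.
\]
Fix $\rho$ avoiding all of them.

If the congruence now holds for some $\nu$, then $\nu$ is not spread, so all but at most $4s-3$ of $\nu_1,\ldots,\nu_D$ have a common value $\kappa$. Then $\Lambda(\nu-\kappa\mm)=F/H$ with $\deg F,\deg H\leq4s-2$ and $H(0)=1$. By the first property, $uF-vH$ is divisible by $z^{d+1}$. Its degree is at most $5s-3$, so it is zero.
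\end{proof}

Fix such $\rho_c$. Fix also a set $W\subseteq\F_p$ of size $m$ whose first $d$ power sums vanish. It is obtained by choosing $m-D$ elements freely and the other $D$ by Lemma~\ref{lem:sums}. For $i\in[g]$, define
\[
B_i=\{1+it+bt^2:b\in W\},\qquad T_i=\{\rho_c(1+it):c\in[D]\},\qquad R_i=B_i\cup T_i.
\]
These are $n$ distinct elements of $K[t]$. We call the elements of the $B_i$ \emph{body points} and those of the $T_i$ \emph{tags}. For $l\in[d]$, the $l$th power sums of $B_i$ and $T_i$ are $m(1+it)^l$ and $-m(1+it)^l$. Hence $E_{R_i}\equiv1\pmod{z^{d+1}}$.

The entries of $\ee(S)$ are polynomials in $t$ of degree at most $2d$. If $\ee(S)\neq0$, its \emph{lowest coefficient} is the first nonzero vector in its expansion in powers of $t$.

\begin{proposition}\label{prop:nonzero}
We have $\ee(S)\neq0$ for every admissible $S$. In case (B), the lowest coefficients of these vectors take fewer than $p^3$ values.
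\end{proposition}

\begin{proof}
\emph{Step 1: the first two orders in $t$.} Let $\nu_c$ be the number of elements of $S$ with constant term $\rho_c$, and let $\sigma_c$ be the sum, over these elements, of the index of their repair set. Both lie between $0$ and $gk\leq 2n$. We have
\[
E_S\equiv E_0\cdot\big(1-t\Lambda(\sigma)\big)\pmod{t^2},\qquad E_0=\prod_{c=0}^D(1-\rho_cz)^{\nu_c}.
\]
If $\ee(S)\not\equiv0\pmod{t^2}$, then $\ee(S)\neq0$ and its lowest coefficient is determined by $(\nu,\sigma)$. This accounts for at most $(2n+1)^{2D+2}\leq n^{60s}<Q^2$ values.

Assume from now on that $\ee(S)\equiv0\pmod{t^2}$. Then $E_0\equiv u$ and $E_0\Lambda(\sigma)\equiv v$ modulo $z^{d+1}$, where $u$ and $v$ have degree less than $s$ and $u(0)=1$. It follows that
\[
\Lambda(\nu)=-zE_0'/E_0\equiv-zu'/u,\qquad\Lambda(\sigma)\equiv v/u\pmod{z^{d+1}}.
\]
By Proposition~\ref{prop:rigid}, $\Lambda(\nu-\kappa\mm)=-zu'/u$ for some $0\leq\kappa\leq g$. Comparing poles and residues gives $u=\prod_c(1-\rho_cz)^{\mu_c}$ with $\mu_c\equiv\nu_c-\kappa m_c\pmod p$. Since $p>2n$, this is an equality of integers. Summing over $c$ gives $r+s=\kappa(r+1)+\deg u$. Hence $\kappa=1$, and
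\[
\nu_c=m_c+\mu_c,\qquad\mu_c\geq0,\qquad\sum_c\mu_c=s-1.
\]

Proposition~\ref{prop:rigid} also gives $\Lambda(\sigma-\kappa'\mm)=v/u$ for some $\kappa'$. If $c\geq1$ and $\mu_c=0$, the right-hand side has no pole at $1/\rho_c$, so $\sigma_c=\kappa'$. For such $c$ we have $\nu_c=1$, and $\sigma_c$ is the index of a single tag. Therefore $S$ contains all but at most $s-1$ tags of one repair set $R_i$. It contains fewer than $15s$ tags in total, and these determine $i$.

\emph{Step 2: partial fractions.} Let $\xi_x$ be the residue of $P_S/P_{R_i}$ at $x\in R_i$. It is zero exactly when $x\in S$. We have
\[
\frac{P_S(X)}{P_{R_i}(X)}=X^{s-1}\frac{E_S(1/X)}{E_{R_i}(1/X)}.
\]
Comparing the coefficients of $X^{-1},\ldots,X^{-4s-1}$ at infinity gives $\ee(S)=\sum_{x\in R_i}\xi_x\ww(x)$, where $\ww(x)=(1,x,\ldots,x^{4s})$. Let $\ww_j$ be the $j$th derivative of $\ww$ divided by $j!$, and let $x_0=1+it$. Expanding the body points around $x_0$, we obtain
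\begin{equation}\label{eq:expand}
\ee(S)=\sum_{x\in T_i\setminus S}\xi_x\ww(x)+\sum_{j=0}^{4s}\beta_j\ww_j(x_0),\qquad\beta_j=\sum_{x\in B_i}\xi_x(x-x_0)^j.
\end{equation}

\emph{Step 3: the body points.} Substituting $X=x_0+tY$ gives $P_S/P_{R_i}=t^{\mu_0}\omega A/B$, where
\[
A(Y)=\prod_{1+i't+bt^2\in S}\big(Y-(i'-i)-bt\big),\qquad B(Y)=\prod_{b\in W}(Y-bt).
\]
The factor $\omega$ comes from the tags. It is a quotient of products of polynomials in $K[t][Y]$ that are congruent to nonzero constants $1-\rho_c$ modulo $t$. Hence $\omega$ is a unit of $K[[t]][Y]/(B)$, congruent to some $\omega_0\in K\setminus\{0\}$ modulo $t$.

By Lagrange interpolation, the sum of the residues of $Y^j\omega A/B$ at the roots of $B$ is the coefficient of $Y^{m-1}$ in the remainder of $Y^j\omega A$ modulo $B$. Let $\bar A=\sum_lA_lY^l$ be the reduction of $A$ modulo $t$. Since $B\equiv Y^m\pmod t$, we get
\begin{equation}\label{eq:beta}
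\beta_j=t^{\mu_0+j+1}\big(\omega_0A_{m-1-j}+O(t)\big).
\end{equation}

Put $L=g-1$ in case (A) and $L=2$ in case (B). We claim that if $B_i\not\subseteq S$, then $A_{m-1-j}\neq0$ for some $0\leq j<L$. Suppose otherwise. Note that $\deg\bar A=m+\mu_0$, and that $0$ is a root of $\bar A$ of multiplicity $|S\cap B_i|<m$.

In case (A), write $\bar A=F+H$ with $\deg F\leq m-g$ and $Y^m\mid H$. Then $F\neq0$. Let $\Pi=\prod_{i'\in[g]}(Y-(i'-i))$. The polynomial $\Theta=\Pi\bar A'/\bar A$ has degree $g-1$ and leading coefficient $\deg\bar A$, and
\[
\Pi F'-\Theta F=-(\Pi H'-\Theta H).
\]
The left-hand side has degree less than $m$. The right-hand side is divisible by $Y^m$ because $Y\mid\Pi$. So both are zero, and comparing leading coefficients on the left gives $\deg F\equiv\deg\bar A\pmod p$. This contradicts $0\leq\deg F<\deg\bar A<p$.

In case (B), lift $\bar A$ to the integer polynomial with roots $i'-i$. Its coefficients of $Y^{m-1}$ and $Y^{m-2}$ have absolute value at most $(gk)^{\mu_0+2}\leq(2n)^{s+1}<p$, so they vanish over $\mathbb Z$. Thus $0$ is a multiple root of its $(m-2)$th derivative. By Rolle's theorem, if a polynomial has only real roots, then so does its derivative, and a root of multiplicity $w\geq2$ of the derivative is a root of multiplicity $w+1$ of the polynomial. Hence $0$ has multiplicity at least $m$ in the lift, so $|S\cap B_i|\geq m$. This contradiction proves the claim.

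\emph{Step 4: the lowest coefficient.} Since $R_i\not\subseteq S$, either $T_i\setminus S$ is nonempty or, by the claim, some $\beta_j$ is nonzero. Let $\theta$ be the least order in $t$ among the coefficients $\xi_x$ and $\beta_j$ in \eqref{eq:expand}. No $\beta_j$ with $j\geq L$ has order $\theta$. Indeed, either $B_i\subseteq S$ and all $\beta_j$ vanish, or \eqref{eq:beta} and the claim give some $\beta_j$ with $j<L$ of strictly smaller order.

The coefficient of $t^\theta$ in \eqref{eq:expand} is therefore a nontrivial linear combination of at most $s-1$ vectors $\ww(\rho_c)$ with distinct $c\geq1$ and of $\ww_0(1),\ldots,\ww_{L-1}(1)$. These are at most $2s$ vectors, and they are independent by Hermite interpolation. Hence $\ee(S)\neq0$.

It remains to count in case (B). For a tag $x$ and a body point $x'$, the difference $x-x'$ has a nonzero constant term that does not depend on $x'$. So the orders and lowest coefficients of the $\xi_x$ with $x\in T_i\setminus S$ depend only on the set of tags in $S$, for which there are at most $n^{15s}$ choices. The first sum in \eqref{eq:expand} contributes to $t^\theta$ either zero or a vector determined by this set. The second sum contributes a combination of $\ww_0(1)$ and $\ww_1(1)$. Together with Step 1, this gives at most $p^2+2n^{15s}p^2<p^3$ values.
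\end{proof}

\begin{theorem}\label{thm:all}
There is an absolute constant $C$ such that, for all $g\geq2$ and $r<k\leq gr$, with $n=g(r+1)$ and $s=k-r$, an $(n,k,r)$ MR-LRC exists over some field of size
\[
q\leq n^{Cs\min\{g,s\}}.
\]
\end{theorem}

\begin{proof}
If $r<28s$, apply Lemma~\ref{lem:LRS} with a power of two $q_0\leq2\max\{g,r\}\leq n$. This gives $q\leq n^{28s}$. Assume now that $r\geq28s$. We will substitute a field element $\tau$ for $t$ and apply Proposition~\ref{prop:reduce}. Recall that a vector space over a finite field $\F$ is not a union of fewer than $|\F|$ hyperplanes.

In case (A), the vector $\ee(S)$ is determined by the first $d$ power sums of $S$. These are determined by the tags in $S$ and, for each $i\in[g]$ and $0\leq l\leq d$, by the sum of $b^l$ over all $b$ with $1+it+bt^2\in S$. The latter sums lie in $\F_p$. So $\ee(S)$ takes at most $N=2^{gD}p^{g(d+1)}\leq p^{7gs}$ values. Since $2dN+n^2<Q$, there is $\tau\in K$ at which the $n$ points remain distinct and, by Proposition~\ref{prop:nonzero}, the vectors $\ee(S)$ remain nonzero for all admissible $S$. Since $N<Q$, some $\lambda\in K^{4s+1}$ is orthogonal to none of them. We obtain $q=Q\leq n^{128gs}$.

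In case (B), Proposition~\ref{prop:nonzero} provides $\lambda\in\F_{p^3}^{4s+1}$ orthogonal to none of the lowest coefficients. Then $\lambda\cdot\ee(S)$ is a nonzero polynomial over $\F_{p^3}$ of degree at most $2d$ for every admissible $S$. So is the difference of any two points. Let $\tau$ have degree $2d+1$ over $\F_{p^3}$. None of these polynomials vanishes at $\tau$, and we obtain $q=p^{3(10s+1)}\leq n^{1089s^2}$.
\end{proof}

The constant $C$ has not been optimized, and Theorem~\ref{thm:all} is only of asymptotic interest. Theorem~\ref{thm:TB} already gives large gains at moderate lengths, as Table~\ref{tab} shows. When $r+1$ is prime, its field size is at most $g^{3s\log_2(r+1)}$. This is smaller than $(g+1)^r$, for every $g\geq2$, as soon as $s\leq r/(3\log_2(r+1))$. For $s=1$ and $g=2$, it equals $n^2/4$, compared with $n^{4+o(1)}$ in \cite{barg22}. For $s=1$, fixed $r$, and growing $g$, the construction of \cite{barg22} remains better.

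\begin{table}[h]
\centering
\caption{Bounds on the smallest field size for $r=30$ and $k=32$.}\label{tab}
\begin{tabular}{ccccc}
\hline
$g$ & $n$ & Lower bound \eqref{eq:lower} & Theorem~\ref{thm:TB} & \cite{martinez19}\\
\hline
$2$ & $62$ & $31$ & $31^3\approx3\cdot10^4$ & $3^{30}\approx2\cdot10^{14}$\\
$4$ & $124$ & $93$ & $31^5\approx3\cdot10^7$ & $5^{30}\approx9\cdot10^{20}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We constructed MR-LRCs whose field size has an exponent governed by $k-r$ instead of $\min\{h,r\}$. For repair sets of prime size and $k<2r$, suitably placed Tamo--Barg codes suffice, and the exponent is linear in $k-r$. For arbitrary locality and one local parity, it is at most a constant times $(k-r)\min\{g,k-r\}$. In particular, the lower bound coming from uniform minors can be improved at most polynomially when $k-r$ is bounded.

We have not proved a new lower bound for general MR-LRCs, since Proposition~\ref{prop:sharp} concerns additive Tamo--Barg codes only. It remains open whether the exponent has to grow with $k-r$ for all codes when $r$ is large, whether $n^{O(k-r)}$ can be reached for all $r$ and $g$, and what happens in characteristic two.

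\end{document}
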